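\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=black]{hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rank}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Dirac combs and Dirichlet characters]{Complexity, Dirac combs, and Dirichlet characters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f:\bZ_N^d\to\bC$ take $\gamma$ distinct nonzero values. Garza, Gurevich, Iosevich, Mayeli, Nguyen and Shaffer (\cite{GGIMNS}) call such a signal a Dirac comb of complexity $\gamma$. We ask when $f$ and $\widehat f$ can both have low complexity. We first prove an uncertainty principle: the product of the two complexities is at least the number of multiplicative characters occurring in $f$. We then characterize these signals on cyclic groups. Uniformly in $N$, a signal on $\bZ_N$ and its Fourier transform both have bounded complexity if and only if the signal is a linear combination of boundedly many primitive Dirichlet characters of bounded order, each placed on a subgroup. The number of terms needed is $\exp(\gamma^{\Theta(1)})$ for moduli without small prime factors, and is at most doubly exponential for all moduli. As an application, the rank of the automorphism group of a circulant digraph is bounded in terms of the number of its distinct eigenvalues.
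\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $f:\bZ_N^d\to\bC$ be a signal, with Fourier transform
$$\widehat f(m)=N^{-d}\sum_{x\in\bZ_N^d}\chi(-x\cdot m)f(x),\qquad \chi(t)=e^{2\pi i t/N}.$$
Write $f=\sum_{i=1}^{\gamma}\alpha_i1_{A_i}$, where the $\alpha_i$ are distinct and nonzero and the $A_i$ are disjoint and nonempty. In the terminology of \cite{GGIMNS}, $f$ is a Dirac comb of complexity $\gamma=\gamma(f)$. It is shown there that $|A_1|\cdot|\operatorname{supp}\widehat f|\ge N^d/\gamma$, where the effective support $A_1$ is the level set carrying the most energy, and this leads to conditions for exact recovery.

The Fourier transform of the classical Dirac comb, the indicator function of a subgroup, is again a comb. Combs of low complexity do not share this property in general. For instance, $1_{\{1\}}$ has complexity $1$ on $\bZ_N$, while its transform has complexity $N$. This suggests the following question.

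\begin{quote}
\emph{Which Dirac combs of bounded complexity have a Fourier transform of bounded complexity?}
\end{quote}

In Euclidean space, C\'ordoba (\cite{Cordoba}) showed that a measure with uniformly discrete support and finitely many distinct masses, whose transform is a translation bounded atomic measure, is a finite combination of periodic combs. See also Lev and Olevskii (\cite{LO}). On $\bZ_N$ every signal is periodic, so the problem is to obtain a description that is uniform in $N$. The quantitative idempotent theorem of Green and Sanders (\cite{GS}) gives one, in terms of cosets, for integer-valued $f$ with $\sum_m|\widehat f(m)|$ bounded. Under our hypothesis cosets are not enough. The Legendre symbol modulo $p$ and its transform both have complexity $2$, and the sum above is about $\sqrt p$.

When $f=1_A$, the numbers $N\widehat f(m)$ are the eigenvalues of the circulant digraph with connection set $A$, and the closest earlier work is in this language. Bridges and Mena (\cite{BM}) and Ma (\cite{Ma}) classified strongly regular circulant graphs, which is the case of three eigenvalues. Miklavi\v c and Poto\v cnik (\cite{MP}) classified the distance-regular ones. Ba\v si\'c (\cite{Basic}) treats four eigenvalues for prime $N$ and for unitary Cayley graphs, and constructs examples of composite order. The structure theory of Schur rings over $\bZ_N$ (\cite{Schur,LM}) concerns partitions whose indicator functions span an algebra under convolution. Our signals need not lie in any such algebra of bounded dimension (see Remark \ref{rem:jacobi}). We know of no earlier structure theorem for arbitrary $N$ and an arbitrary bounded number of eigenvalues, even for indicator functions.

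We will show that on $\bZ_N$ subgroups and Dirichlet characters account for all examples (Theorem \ref{thm:structure}). Nothing is assumed about the size, separation or arithmetic nature of the values. The proof has two parts. A Galois argument, valid in every dimension, bounds the number of characters (Theorem \ref{thm:UP}). A comparison of the $p$-adic valuations of $f$ and $\widehat f$ then bounds the number of subgroups. Finally, the classification in \cite{BM,Ma} implies that strongly regular circulant graphs have automorphism groups of rank three. We prove that a bound on the rank persists for any number of eigenvalues (Theorem \ref{thm:circulant}).

\section{Notations and Preliminaries}

Let $U$ be the group of units modulo $N$. We identify each character of $U$ with the primitive Dirichlet character $\psi$ that induces it. Thus $\psi$ is a completely multiplicative function on $\bZ$, it is periodic modulo its conductor $q\mid N$, and it vanishes exactly at the integers not coprime to $q$. The trivial character has conductor $1$ and equals $1$ at every integer.

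\begin{definition}[Multiplicative spectrum]
For $f:\bZ_N^d\to\bC$, put
$$f_\psi(x)=\frac1{|U|}\sum_{u\in U}\overline{\psi(u)}f(ux),$$
so that $f=\sum_\psi f_\psi$ and $f_\psi(ux)=\psi(u)f_\psi(x)$ for $u\in U$. The conjugates of $\psi$ are the powers $\psi^j$ with $j$ coprime to the order of $\psi$. We denote by $X(f)$ the set of all conjugates of characters $\psi$ with $f_\psi\ne0$.
\end{definition}

\begin{definition}[Dirichlet combs]
Let $\psi$ be a primitive character of conductor $q$, and let $a$ be a positive integer with $aq\mid N$. The Dirichlet comb $\Delta_{\psi,a}:\bZ_N\to\bC$ is
$$\Delta_{\psi,a}(x)=\begin{cases}\psi(x/a)&\text{if }a\mid x,\\0&\text{otherwise.}\end{cases}$$
\end{definition}

For trivial $\psi$ this is the indicator function of a subgroup. The next lemma is known. The basis appears in Saias and Weingartner (\cite[Theorem 1]{SW}), who build on \cite{CDZ}, and the formula is Poisson summation twisted by a character.

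\begin{lemma}\label{lem:basis}
The Dirichlet combs form a basis for the signals on $\bZ_N$, and
\begin{equation}\label{eq:poisson}
\widehat{\Delta_{\psi,a}}=\frac{\tau_\psi}{aq}\,\Delta_{\overline\psi,\,N/(aq)},\qquad
\tau_\psi=\sum_{y\bmod q}\psi(y)e^{-2\pi iy/q}\neq0.
\end{equation}
\end{lemma}

\begin{proof}
There are $\sum_{a\mid N}\varphi(N/a)=N$ combs. Since $\Delta_{\psi,a}(ux)=\psi(u)\Delta_{\psi,a}(x)$ for $u\in U$, it is enough to check independence for fixed $\psi$. In that case the matrix $(\Delta_{\psi,a}(x))$, with $a$ and $x$ running over the divisors of $N/q$, is triangular with unit diagonal.

Write $N=aqb$. Then $N\widehat{\Delta_{\psi,a}}(m)=\sum_{y\bmod qb}\psi(y)e^{-2\pi iym/(qb)}$. This vanishes unless $b\mid m$. If $b\mid m$, it equals $b\,\tau_\psi\overline\psi(m/b)$ by the Gauss sum identity for primitive characters, and $|\tau_\psi|=\sqrt q$ (\cite[Chapter 9]{Davenport}).
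\end{proof}

\begin{definition}[Length]
The length $\ell(f)$ of $f:\bZ_N\to\bC$ is the number of nonzero coefficients in its expansion in Dirichlet combs.
\end{definition}

For each prime $p$, fix an extension of the $p$-adic valuation to a valuation $v_p:\bC\to\bR\cup\{\infty\}$, for example through a field isomorphism $\bC\cong\overline{\bQ}_p$. Roots of unity have valuation $0$. If $\Omega\subset\bC$ is a finitely generated additive group, we write $v_p(\Omega)=\min_{z\in\Omega}v_p(z)$. The minimum is attained on every generating set.

We also need to count lattices. Call a subgroup of $\bZ^R$ \emph{$B$-small} if it is generated by vectors of $\ell^1$ norm at most $B$.

\begin{lemma}\label{lem:small}
Let $R\ge1$ and $B\ge2$ be integers, and put $L=(R+1)(1+\lfloor R\log_2B\rfloor)$.
\begin{enumerate}
\item A $B$-small subgroup has index at most $B^R$ in any subgroup of $\bZ^R$ of the same rank that contains it.
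\item A strictly increasing chain of $B$-small subgroups has at most $L$ members.
\item There are at most $(2B+1)^{RL}$ subgroups that are $B$-small.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the rank be $r$. Choose $r$ independent generators of norm at most $B$, and $r$ coordinates on which their determinant is nonzero. This determinant is at most $B^r$ in absolute value. Projection to these coordinates embeds the larger group in $\bZ^r$, which gives (1).

By (1), a chain has at most $1+R\log_2B$ members of each rank, which gives (2). Adding generators one at a time, we see from (2) that a $B$-small subgroup is generated by $L$ vectors of norm at most $B$. This gives (3).
\end{proof}

\section{Main Results}

We start with an inequality between the two complexities that holds in all dimensions.

\begin{theorem}[Uncertainty Principle for Complexity]\label{thm:UP}
For every $f:\bZ_N^d\to\bC$,
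\begin{equation}\label{eq:UP}
\gamma(f)\cdot\gamma(\widehat f)\ge|X(f)|.
\end{equation}
\end{theorem}

\begin{remark}
The product is the correct quantity, whatever the relative size of the two factors. Given $k_1$ and $k_2$, choose distinct primes $p_i\equiv1\pmod{k_i}$, and let $H_i\le\bZ_{p_i}^\times$ have index $k_i$. On $\bZ_{p_1p_2}$ take
$$f(x)=1_{H_1}(x\bmod p_1)\cdot\widehat{1_{H_2}}(x\bmod p_2).$$
Then $\gamma(f)\le k_2+1$ and $\gamma(\widehat f)\le k_1+1$, while $|X(f)|=k_1k_2$.
\end{remark}

\begin{corollary}\label{cor:multiplier}
Suppose that $f:\bZ_N^d\to\bC$ and $\widehat f$ have complexity at most $\gamma$. Then every $\psi\in X(f)$ has order at most $2\gamma^4$, and the common kernel $H\le U$ of these characters has index at most $3^{\gamma^2}$. Both $f$ and $\widehat f$ are invariant under dilation by $H$.
\end{corollary}

\subsection{Dirac Combs Whose Transforms Are Dirac Combs}

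For prime $N$ and $d=1$, Theorem \ref{thm:UP} already gives $\ell(f)\le\gamma(f)\gamma(\widehat f)+1$. For general $N$, one character can be placed on arbitrarily many subgroups. For example, \eqref{eq:UP} says nothing about signals that depend only on $\gcd(x,N)$. The main theorem covers every modulus.

\begin{theorem}[Structure Theorem]\label{thm:structure}
There is an absolute constant $C$ with the following property. Let $\gamma\ge2$ be an integer, and suppose that $f:\bZ_N\to\bC$ and $\widehat f$ have complexity at most $\gamma$. Then the expansion of $f$ in Dirichlet combs involves at most $\gamma^2$ characters, each of order at most $2\gamma^4$, and its length satisfies the following bounds.
\begin{enumerate}
\item For every $N$,
\begin{equation}\label{eq:double}
\ell(f)\le\exp\exp(\gamma^C).
\end{equation}
\item If every prime factor of $N$ exceeds $\exp(\gamma^C)$, then
\begin{equation}\label{eq:single}
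\ell(f)\le\exp(\gamma^C).
\end{equation}
\end{enumerate}
Conversely, if $f$ is a combination of $\ell$ Dirichlet combs whose characters have order at most $e$, then $f$ and $\widehat f$ have complexity at most $(e+1)^\ell$.
\end{theorem}

The polynomial bound for prime $N$ does not survive for composite $N$.

\begin{theorem}[Exponential Length]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every sufficiently large $\gamma$ and every integer $y\ge2$, there are an $N$ with no prime factor $p\le y$ and a signal $f:\bZ_N\to\bC$ with
$$\gamma(f)\le\gamma,\qquad\gamma(\widehat f)\le\gamma,\qquad \ell(f)\ge\exp\left(c\sqrt{\gamma/\log\gamma}\right).$$
\end{theorem}

\begin{remark}
Thus \eqref{eq:single} is optimal apart from the value of $C$. We do not know whether it holds for all $N$. For unrestricted moduli, the gap between one exponential and two remains open.
\end{remark}

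\begin{remark}
Theorem \ref{thm:structure} is special to dimension one. In $\bZ_p^2$ there are $2^{p+1}$ unions of punctured lines through the origin. If $A$ consists of $j$ of these lines, then $p^2\widehat{1_A}$ takes only the values $j(p-1)$, $p-j$ and $-j$. A space of dimension $\ell$ contains at most $2^\ell$ indicator functions. Hence, if every such $1_A$ is a combination of $\ell$ members of a family $\mathcal F$, then $(2|\mathcal F|)^\ell\ge2^{p+1}$. No basis, and no family of size polynomial in $p$, can play the role of the Dirichlet combs.
\end{remark}

\subsection{Circulant Digraphs with Few Eigenvalues}

The circulant digraph with connection set $A\subset\bZ_N$ has an arc $(x,y)$ whenever $x-y\in A$. The \emph{rank} of a permutation group is the number of its orbits on ordered pairs. If a digraph has $s$ distinct eigenvalues, then the powers $0,\dots,s-1$ of its adjacency matrix are linearly independent, and they are constant on the orbits of the automorphism group. That group therefore has rank at least $s$. For circulants there is a converse.

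\begin{theorem}[Few Eigenvalues Force Symmetry]\label{thm:circulant}
There is a function $\Phi$ such that, for every $N$, the automorphism group of a circulant digraph on $\bZ_N$ with $s$ distinct eigenvalues has rank at most $\Phi(s)$.
\end{theorem}

\begin{remark}\label{rem:jacobi}
This fails if signs are allowed. Let $N$ be a product of $t\ge1$ distinct odd primes, and let $f$ be the Jacobi symbol modulo $N$. This is a single Dirichlet comb, and the matrix $(f(x-y))$ has three distinct eigenvalues. Its entrywise square has the $t$ distinct eigenvalues $-\varphi(N)/(p-1)$, $p\mid N$, among others. So the group preserving the matrix has rank at least $t$, and every Schur ring containing $f$ has dimension at least $t$.
\end{remark}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:UP}}

The link between Galois conjugation and dilation is classical, and lies behind Schur's multiplier theorem (\cite{Schur}). Here we conjugate the values of the signal and the values of its transform separately, and use the fact that the two actions commute.

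Let $K=\bQ(e^{2\pi i/N})$. Let $V$ be the $K$-span of the indicator functions of the level sets on which $f$ is nonzero, and define $W$ from $\widehat f$ in the same way. These spaces have dimensions $\gamma(f)$ and $\gamma(\widehat f)$. The space
$$E=\{g\in V:\widehat g\in W\}$$
is defined by linear equations over $K$, and $f$ is a complex solution of these equations. Hence $f$ lies in the complex span of $E$. If $f_\psi\ne0$, it follows that $\{g\in E:g_\psi=0\}$ is a proper $K$-subspace of $E$. Since $K$ is infinite, we can choose one $g\in E$ such that $g_\psi\ne0$ whenever $f_\psi\ne0$.

For $u\in U$, let $\sigma_u$ be the automorphism of $K$ with $\sigma_u(\chi(t))=\chi(ut)$. For $K$-valued signals $h$, define
$$(S_uh)(x)=\sigma_u(h(x)),\qquad (T_uh)(x)=\sigma_u(h(u^{-1}x)).$$
These are commuting actions of $U$, and both $S_u$ and $T_u$ are $\sigma_u$-semilinear. A change of variables gives $\widehat{T_uh}(m)=\sigma_u(\widehat h(m))$. Therefore $S_ug\in V$ and $\widehat{T_ug}\in W$ for every $u$.

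We can thus choose $u_1,\dots,u_r$ with $r\le\gamma(f)$ so that every $S_ug$ is a $K$-combination of the $S_{u_i}g$. Likewise, we can choose $w_1,\dots,w_s$ with $s\le\gamma(\widehat f)$ so that every $T_wg$ is a $K$-combination of the $T_{w_j}g$. If $S_ug=\sum_i\kappa_iS_{u_i}g$ and $T_wg=\sum_j\lambda_jT_{w_j}g$, then
\begin{align*}
S_uT_wg&=\sum_j\sigma_u(\lambda_j)\,T_{w_j}S_ug\\
&=\sum_{i,j}\sigma_u(\lambda_j)\,\sigma_{w_j}(\kappa_i)\,T_{w_j}S_{u_i}g,
\end{align*}
where both lines use semilinearity and the first also uses commutativity. So the $K$-span $Z$ of all the $S_uT_wg$ has dimension at most $\gamma(f)\gamma(\widehat f)$.

The space $Z$ is stable under every $S_u$. Its reduced row echelon basis is unique, so it is fixed by every $S_u$ and consists of rational-valued signals. The space is also stable under $S_uT_{u^{-1}}$, which is the dilation $h(x)\mapsto h(ux)$. The complex span of $Z$ is therefore a representation of $U$ by rational matrices, and conjugate characters occur in it with equal multiplicity. It contains $g$, and hence every $g_\psi$. Each member of $X(f)$ thus occurs in it, and $|X(f)|\le\dim_KZ$. \qed

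\subsection{Proof of Corollary \ref{cor:multiplier}}

A character of order $e$ has $\varphi(e)$ conjugates, and they share a kernel of index $e$. If the conjugacy classes in $X(f)$ have orders $e_1,\dots,e_r$, then $\sum_i\varphi(e_i)\le\gamma^2$ by Theorem \ref{thm:UP}. The elementary inequalities $e\le2\varphi(e)^2\le3^{\varphi(e)}$ give $e_i\le2\gamma^4$ and $[U:H]\le\prod_ie_i\le3^{\gamma^2}$. Every $f_\psi$ is $H$-invariant, so $f$ is too. A change of variables gives the same for $\widehat f$. \qed

\subsection{Proof of Theorem \ref{thm:structure}}

A Dirichlet comb whose character has order at most $e$ takes at most $e+1$ values. Together with \eqref{eq:poisson}, this proves the converse. The assertions about the number and the orders of the characters follow from Theorem \ref{thm:UP} and Corollary \ref{cor:multiplier}.

Fix $\psi$ with $f_\psi\ne0$. Let $e$ be its order and $q$ its conductor, and put $n=N/q$. By Lemma \ref{lem:basis},
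$$f_\psi=\sum_{a\mid n}c_a\Delta_{\psi,a},\qquad
(\widehat f)_{\overline\psi}=\frac{\tau_\psi}{q}\sum_{a\mid n}\frac{c_a}{a}\Delta_{\overline\psi,n/a}.$$
Since at most $\gamma^2$ characters occur, it suffices to prove bounds of the form \eqref{eq:double} and \eqref{eq:single} for the size of
$$\mathcal A=\{a\mid n:c_a\ne0\}.$$
The values of $f$ control $c_a$, and those of $\widehat f$ control $c_a/a$. We will recover $a$ by comparing valuations on the two sides.

\medskip
\noindent\emph{Step 1. Lifting the coefficients to a lattice.}
Let $H$ be as in Corollary \ref{cor:multiplier}, and put
$$k=[U:H]\le3^{\gamma^2},\qquad R=e\gamma\le2\gamma^5.$$
Label the standard basis of $\bZ^R$ by symbols $[\zeta,i]$, where $\zeta^e=1$ and $1\le i\le\gamma$. For $\eta^e=1$, let $\langle\eta\rangle$ be the automorphism $[\zeta,i]\mapsto[\eta\zeta,i]$, and let $\langle0\rangle=0$. These operators are multiplicative in $\eta$ and do not increase the $\ell^1$ norm.

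List the nonzero values of $f$ as $\alpha_1,\dots,\alpha_\gamma$ and those of $\widehat f$ as $\beta_1,\dots,\beta_\gamma$, padding with zeros if necessary. Define homomorphisms $\phi,\phi':\bZ^R\to\bC$ by
$$\phi[\zeta,i]=\frac{\zeta\alpha_i}{k},\qquad \phi'[\zeta,i]=\frac{q\,\zeta\beta_i}{k\,\tau_\psi}.$$
Both turn $\langle\eta\rangle$ into multiplication by $\eta$. We have
$$f_\psi(x)=\frac1k\sum_{u\in U/H}\overline{\psi(u)}f(ux),$$
and similarly for $\widehat f$. So for each positive divisor $x$ of $n$ we can choose $F(x),F'(x)\in\bZ^R$, of $\ell^1$ norm at most $k$, with
$$\phi(F(x))=f_\psi(x),\qquad \phi'(F'(x))=\frac q{\tau_\psi}(\widehat f)_{\overline\psi}(x).$$
Define $z_a,z'_a\in\bZ^R$ for $a\mid n$ by the triangular systems
\begin{equation}\label{eq:lift}
F(x)=\sum_{b\mid x}\langle\psi(x/b)\rangle z_b,\qquad
F'(x)=\sum_{b\mid x}\langle\overline\psi(x/b)\rangle z'_{n/b}\qquad(x\mid n).
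\end{equation}
Applying $\phi$ and $\phi'$, and comparing with the two expansions above, we obtain
\begin{equation}\label{eq:ratio}
\phi(z_a)=c_a,\qquad\phi'(z'_a)=c_a/a.
\end{equation}

\medskip
\noindent\emph{Step 2. Prescribing the exponents of a few primes.}
For $a\in\mathcal A$ and a set $J$ of prime factors of $n$, let
$$Q(a,J)=\{b\mid n: v_p(b)=v_p(a)\text{ for all }p\in J\}.$$
Let $\Lambda(a,J)\le\bZ^R$ be generated by the vectors $\langle\eta\rangle z_b$ with $b\in Q(a,J)$ and $\eta^e=1$. Define $\Lambda'(a,J)$ in the same way from the $z'_b$. The individual vectors $z_b$ may be long, but we claim that
\begin{equation}\label{eq:small}
\Lambda(a,J)\text{ and }\Lambda'(a,J)\text{ are }2^{|J|}k\text{-small}.
\end{equation}

To see this, put $a_J=\prod_{p\in J}p^{v_p(a)}$, and let $n_0$ be the largest divisor of $n$ with no prime factor in $J$. Then $Q(a,J)=\{a_Jb:b\mid n_0\}$. For $x\mid n_0$, \eqref{eq:lift} and M\"obius inversion give
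\begin{align*}
G(x):=\sum_{r\mid a_J}\mu(r)\langle\psi(r)\rangle F(a_Jx/r)
&=\sum_{b\mid x}\ \sum_{b_1\mid a_J}\Big\langle\psi\Big(\frac{a_Jx}{b_1b}\Big)\Big\rangle z_{b_1b}\sum_{r\mid a_J/b_1}\mu(r)\\
&=\sum_{b\mid x}\langle\psi(x/b)\rangle z_{a_Jb}.
\end{align*}
The last expression is triangular with unit diagonal, so the vectors $\langle\eta\rangle G(x)$ generate $\Lambda(a,J)$. The first expression has at most $2^{|J|}$ nonzero terms, so $\|G(x)\|_1\le2^{|J|}k$. The same argument applies to $\Lambda'(a,J)$, with $F'$, $\overline\psi$ and $n/a$ in place of $F$, $\psi$ and $a$. This proves \eqref{eq:small}.

For a prime $p\mid n$, put
$$\rho_p(a,J)=v_p\big(\phi(\Lambda(a,J))\big)-v_p\big(\phi'(\Lambda'(a,J))\big).$$
By \eqref{eq:ratio}, the two terms are the minima of $v_p(c_b)$ and of $v_p(c_b)-v_p(b)$ over $b\in Q(a,J)$. They are finite because $c_a\ne0$. If $p\in J$, then $v_p(b)$ is constant on $Q(a,J)$, and so
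\begin{equation}\label{eq:read}
\rho_p(a,J)=v_p(a)\qquad\text{for }p\in J.
\end{equation}

\medskip
\noindent\emph{Step 3. Arbitrary moduli.}
We sort the prime powers dividing $n$ into boundedly many types, and show that no $a\in\mathcal A$ distinguishes two prime powers of the same type.

Let $B=4k$ and $D=\{\xi\in\bZ^R:\|\xi\|_1\le B\}$. Given a prime $p\mid n$, let $\infty=\lambda_0>\lambda_1>\cdots$ be the finitely many values of $v_p\circ\phi$ on $D$. Let $\Gamma_i$ be the subgroup generated by $\{\xi\in D:v_p(\phi(\xi))\ge\lambda_i\}$. Since $v_p(\phi(\Gamma_i))=\lambda_i$, the $\Gamma_i$ form a strictly increasing chain of $B$-small subgroups. For every $B$-small subgroup $\Lambda$, looking at its generators in $D$ shows that
\begin{equation}\label{eq:chain}
v_p(\phi(\Lambda))=\lambda_i,\quad\text{where $i$ is the least index with }\Lambda\subset\Gamma_i.
\end{equation}
Define $\lambda'_j$ and $\Gamma'_j$ from $\phi'$ in the same way. The \emph{type} of a prime power $p^s\mid n$, $s\ge1$, consists of the two chains $(\Gamma_i)$ and $(\Gamma'_j)$ together with the set
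$$I=\{(i,j):i,j\ge1,\ \lambda_i-\lambda'_j\ge s\}.$$
The numbers $\lambda_i$ and $\lambda'_j$ are not part of the type. With $L$ as in Lemma \ref{lem:small}, the number $T$ of types satisfies
$$T\le(2B+1)^{2RL^2}\,2^{L^2}\le\exp(\gamma^{O(1)}),$$
since $R$ and $\log B$ are bounded by powers of $\gamma$.

Suppose that $p_1^{s_1}$ and $p_2^{s_2}$ have the same type. Let $a\in\mathcal A$, and take $J=\{p_1,p_2\}$. By \eqref{eq:small}, the groups $\Lambda(a,J)$ and $\Lambda'(a,J)$ are $B$-small. Let $i$ and $j$ be least with $\Lambda(a,J)\subset\Gamma_i$ and $\Lambda'(a,J)\subset\Gamma'_j$. These indices are positive because $c_a\neq 0$, and they are the same for both primes because the chains are the same. By \eqref{eq:read} and \eqref{eq:chain},
$$p_1^{s_1}\mid a\iff(i,j)\in I\iff p_2^{s_2}\mid a.$$
The set of prime powers dividing $a$ is therefore a union of type classes. This set determines $a$, so $|\mathcal A|\le2^T$. This proves \eqref{eq:double}.

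\medskip
\noindent\emph{Step 4. Moduli without small prime factors.}
Now let $B=4^Rk$. Then $B^R\le\exp(\gamma^{O(1)})$, so for large enough $C$ the hypothesis implies that every prime factor of $n$ exceeds $B^R$.

Given $a\in\mathcal A$, choose a set $J$ of prime factors of $n$ that is maximal subject to
$$|J|+\rk\Lambda(a,J)+\rk\Lambda'(a,J)\le2R.$$
This is possible because the empty set qualifies. Both ranks are positive, so $|J|\le2R-2$.

Let $p\mid n$ be a prime outside $J$, and put $J^+=J\cup\{p\}$. Then $\Lambda(a,J^+)\subset\Lambda(a,J)$ and $\Lambda'(a,J^+)\subset\Lambda'(a,J)$. By maximality, neither rank drops. All four groups are $B$-small by \eqref{eq:small}, so Lemma \ref{lem:small} shows that both indices are at most $B^R<p$. Passing to a subgroup of index $m$ prime to $p$ does not change the minimum valuation, since the subgroup contains $m$ times the group. Hence
$$\rho_p(a,J)=\rho_p(a,J^+)=v_p(a).$$
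By \eqref{eq:read}, $\rho_p(a,J)=v_p(a)$ for $p\in J$ as well. The pair of $B$-small groups $(\Lambda(a,J),\Lambda'(a,J))$ thus determines $a$. By Lemma \ref{lem:small} there are at most $\exp(\gamma^{O(1)})$ such pairs, and \eqref{eq:single} follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $b=y!$, let $p_1,\dots,p_t$ be the first $t$ primes, and put
$$n_i=\frac{b^{p_i}-1}{b-1},\qquad N=n_1\cdots n_t.$$
The $n_i$ exceed $1$. They are pairwise coprime, since $\gcd(b^{p_i}-1,b^{p_j}-1)=b-1$ for $i\ne j$. Also $n_i\equiv1\pmod b$, so $N$ has no prime factor $p\le y$. With $n_I=\prod_{i\in I}n_i$, define
$$f(x)=\prod_{i=1}^t\Big(1+\frac{1_{n_i\mid x}}{b-1}\Big)=\sum_{I\subset\{1,\dots,t\}}(b-1)^{-|I|}\Delta_{1,n_I}(x).$$
Then $\ell(f)=2^t$, and the values of $f$ are $(b/(b-1))^j$ with $0\le j\le t$. By \eqref{eq:poisson},
$$\widehat f(m)=\prod_{i=1}^t\Big(\frac1{b^{p_i}-1}+1_{n_i\mid m}\Big)
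=b^{w(m)}\prod_{i=1}^t\frac1{b^{p_i}-1},\qquad w(m)=\sum_{i:\ n_i\mid m}p_i.$$
Both complexities are therefore at most $1+p_1+\dots+p_t=O(t^2\log t)$, by Chebyshev's estimate. Taking $t$ to be the integer part of a small constant times $\sqrt{\gamma/\log\gamma}$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:circulant}}

In this proof, ``bounded'' means bounded in terms of $s$. We may assume that the connection set $A$ is nonempty. Theorem \ref{thm:structure} gives
$$f:=1_A=\sum_{i=1}^{\ell}c_i\Delta_{\psi_i,a_i},$$
where the combs are distinct, the $c_i$ are nonzero, and $\ell$ is bounded. The least common multiple $k$ of the orders of the $\psi_i$ is also bounded. Let $q_i$ be the conductor of $\psi_i$.

It suffices to construct a permutation group of bounded rank that preserves every kernel $\Delta_{\psi_i,a_i}(x-y)$. We build it from direct and wreath products, which are standard in this subject (see, for example, \cite{KK}). The first step rules out the behavior in Remark \ref{rem:jacobi}.

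\medskip
\noindent\emph{Step 1. Each conductor has fewer than $\ell$ distinct prime factors.}
Write $f_1$ for the component of $f$ at the trivial character. For every integer $x$, averaging the identity $f(ux)=|f(ux)|^2$ over $u\in U$ gives
\begin{equation}\label{eq:parseval}
f_1(x)=\sum_\theta|f_\theta(x)|^2,
\end{equation}
where $\theta$ runs over the characters of $U$.

Let $\psi$ be one of the $\psi_i$, and suppose that its conductor $q$ has at least $\ell$ distinct prime factors. Let $a$ be the smallest $a_i$ with $\psi_i=\psi$, so that $f_\psi(a)\ne0$. At most $\ell-1$ of the $a_i$ fail to divide $a$, and each of these divides $ap$ for at most one prime $p$. We can therefore choose a prime $p\mid q$ such that every $a_i$ dividing $ap$ already divides $a$. Then
$$f_\theta(ap)=\theta(p)f_\theta(a)\qquad\text{for every }\theta.$$
When $x$ passes from $a$ to $ap$, the left side of \eqref{eq:parseval} is unchanged and no term on the right increases. The term with $\theta=\psi$ drops from a positive value to zero. This is a contradiction.

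We also have
\begin{equation}\label{eq:exponent}
v_p(q_i)\le v_p(k)+2\qquad\text{for every prime }p.
\end{equation}
Indeed, every integer congruent to $1$ modulo $p^{v_p(k)+2}$ is a $k$th power modulo each power of $p$.

\medskip
\noindent\emph{Step 2. Factoring the modulus.}
Partition the prime factors of $N$ as follows. Each prime dividing some $q_i$ forms a class by itself. For every other prime $p$, choose a permutation of $1,\dots,\ell$ that puts the numbers $v_p(a_i)$ in nondecreasing order, and group together the primes with the same permutation. By Step 1, this gives a factorization $N=N_1\cdots N_r$ into pairwise coprime factors, with $r\le\ell^2+\ell!$.

By the Chinese remainder theorem, $\Delta_{\psi_i,a_i}$ is a constant times a product of Dirichlet combs on the groups $\bZ_{N_j}$. The $j$th factor has spacing $\gcd(a_i,N_j)$, and its character is the $N_j$-part of $\psi_i$, whose order divides $k$. The rank of a direct product of permutation groups, acting coordinatewise, is the product of the ranks. So it is enough to treat one factor $M=N_j$. From now on $\psi_i$, $a_i$ and $q_i$ refer to the combs on $\bZ_M$.

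We claim that there is a chain of distinct divisors $1=b_0\mid b_1\mid\cdots\mid b_h=M$, with $h\le2\ell+1$, such that each comb satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] $q_i=1$, and $a_i$ belongs to the chain.
\item[(b)] For some $t$ we have $b_{t-1}\mid a_i$ and $a_iq_i\mid b_t$, and $b_t/b_{t-1}$ is a prime power with bounded exponent.
\end{enumerate}
If $M$ comes from a class of the second kind, then all $q_i$ equal $1$ and the $a_i$ are totally ordered by divisibility. Together with $1$ and $M$, they form the chain.

Otherwise $M=p^\nu$. Consider the connected components of the union of the real intervals $[v_p(a_i),v_p(a_iq_i)]$. Let the chain consist of the powers of $p$ whose exponent is $0$, $\nu$, or an endpoint of a component. By \eqref{eq:exponent}, each component has bounded length. A comb satisfies (a) if its component is a point, and (b) otherwise. This proves the claim.

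\medskip
\noindent\emph{Step 3. The group.}
Put $m_t=b_t/b_{t-1}$, and write $x\in\bZ_M$ as $\sum_{t=1}^hx_tb_{t-1}$ with digits $0\le x_t<m_t$. We define a transitive group $G_t$ on $\bZ_{m_t}$ for each $t$. If $t$ is used in (b), then $m_t=p^j$ with $j$ bounded. In this case $G_t$ consists of the maps $z\mapsto u^kz+w$, with $u$ a unit and $w$ arbitrary. The $k$th powers have index at most $2k$ among the units modulo any prime power, so $G_t$ has rank at most $2kj+1$. For every other $t$, let $G_t$ be the full symmetric group, which has rank $2$.

Let $G$ be the iterated wreath product of the $G_t$. Its elements replace each digit $x_t$ by $g_t(x_t)$, where $g_t\in G_t$ may depend on $x_1,\dots,x_{t-1}$. For $x\ne y$, let $t$ be the first index with $x_t\ne y_t$. Since all the factors are transitive, the $G$-orbit of $(x,y)$ is specified exactly by $t$ and the $G_t$-orbit of $(x_t,y_t)$. The diagonal is one further orbit. So $G$ has bounded rank.

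It remains to check that the kernels are constant on these orbits. For a pair as above,
$$b_{t-1}\mid x-y,\qquad \frac{x-y}{b_{t-1}}\equiv x_t-y_t\not\equiv0\pmod{m_t}.$$
In case (a), the value $\Delta_{\psi_i,a_i}(x-y)$ therefore depends only on $t$. In case (b), with index $t_0$, it equals $0$ if $t<t_0$ and $\psi_i(0)$ if $t>t_0$. If $t=t_0$, it equals $\Delta_{\psi_i,a_i/b_{t-1}}(x_t-y_t)$, computed on $\bZ_{m_t}$. This is $G_t$-invariant because $\psi_i(u^k)=1$ for every unit $u$. Hence $G$ preserves every kernel, and the proof is complete. \qed

\end{document}
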